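# The Computational Price of Online Learning in Risk Sensitive Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs in which expected reward is maximized under $p$ entropic-risk constraints and $q$ CVaR constraints, and we determine the best regret and violation attainable in a given running time. With total time $\tilde{\mathcal O}(K^\beta)$ for $K$ episodes, the optimal rate is $K^{\max\{1/2,\,1-\beta/\theta\}}$. Here $\theta=p/2+q$ if errors in different episodes may cancel, and $\theta=p/2+3q/2$ if they may not. The upper bounds are unconditional, and the matching lower bounds assume the Strong Exponential Time Hypothesis (SETH). Forbidding cancellation therefore has a polynomial price: with two CVaR constraints and near-linear time, it changes the optimal rate from $\sqrt K$ to $K^{2/3}$. For a known model, the optimal time to compute an $\epsilon$-solution has exponent $1/2$ in $1/\epsilon$ for one entropic constraint and $3/2$ for one CVaR constraint. We also determine, unconditionally, how much memory a near-optimal policy needs.

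## 1. Introduction

Constrained Markov decision processes (CMDPs) are the standard model of reinforcement learning (RL) with safety requirements (Altman, 1999). When the constraints are expectations, planning is a linear program. Computation is then no obstacle, and $\sqrt K$ regret and violation are attainable (Efroni et al., 2020).

Risk constraints behave differently. Ghosh & Moharrami (2025) showed that one entropic constraint can make every Markov policy suboptimal. They add a discretized budget to the state and run a primal-dual method, obtaining regret and violation of order $K^{3/4}$ in total time of order $K^{3/2}$. They identify discretization and the possible failure of strong duality as the main obstacles. They leave open CVaR constraints, multiple constraints, and violation without cancellation.

Their budget grid grows polynomially in $K$ with each added constraint. This raises a question about the problem itself:

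*What regret and violation can a risk-constrained learner achieve with a given amount of computation?*

We answer it for any fixed numbers $p$ of entropic and $q$ of CVaR constraints, in terms of
$$\theta_0=\frac p2+q,\qquad \theta_+=\frac p2+\frac{3q}2 .$$

**Our Contributions**:

- **Learning.** In total time $\tilde{\mathcal O}(K^\beta)$, the optimal exponent of $K$ is $\max\{1/2,1-\beta/\theta_0\}$ with cancellation and $\max\{1/2,1-\beta/\theta_+\}$ without it (Theorem 5.1). For the problem of Ghosh & Moharrami, this gives $\sqrt K$ without cancellation in near-linear time. We need neither Slater's condition nor their Assumption 3.2.
- **Planning.** A nearly optimal, nearly feasible policy takes time $\epsilon^{-\theta_+}$ to compute. A collection of policies that is good only on average takes time $\epsilon^{-\theta_0}$ (Theorem 5.2). The separation comes from a reduction that stores a third of a SAT assignment in the *Lagrange multiplier* of a CVaR constraint.
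- **Memory.** Near-optimal policies need $\epsilon^{-\theta_0}$ memory states, and this many suffice (Theorem 5.3). Planning to exponentially small error is PSPACE-complete, even for one entropic constraint (Theorem 6.1).

| Constraints | Planning time | Memory | Near-linear-time rate, with cancellation | Same, without cancellation |
|---|---|---|---|---|
| 1 entropic | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $K^{1/2}$ | $K^{1/2}$ |
| 8 entropic | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $K^{3/4}$ | $K^{3/4}$ |
| 1 CVaR | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $K^{1/2}$ | $K^{1/2}$ |
| 2 CVaR | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $K^{1/2}$ | $K^{2/3}$ |

Every exponent in the table is optimal, under SETH where running time is involved.

### 1.1. Related Works

**Risk Sensitive RL:** Sample efficiency without constraints has been studied for entropic risk (Fei et al., 2020; Essakine & Vernade, 2026) and for CVaR (Wang et al., 2023; Chen, 2026). Budget augmentation for CVaR is due to Bäuerle & Ott (2011). Borkar & Jain (2014) treat CVaR constraints. These works give no lower bounds on running time.

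**Constrained RL:** For expectation constraints, $\sqrt K$ rates without cancellation are attainable in polynomial time in tabular models (Efroni et al., 2020; Stradi et al., 2025) and linear models (Zhou, 2026). McMahan (2025) gives polynomial-time bicriteria approximations for a broad class of constraints. We know of no earlier result in which forbidding cancellation worsens the best rate attainable in a given time.

**Computational complexity:** Encoding Subset Sum in an accumulated payoff gives NP-hardness for variance constraints (Mannor & Tsitsiklis, 2011) and PSPACE-hardness for probability constraints (Haase & Kiefer, 2015). Our plain gadget in Appendix D adapts this idea, and for one signal its exponent parallels the SETH bound for Subset Sum of Abboud et al. (2019). The multiplier gadget is, to our knowledge, new. Kane et al. (2022) prove a computational-statistical gap for RL with function approximation, whereas our models are tabular.

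**Convex approximation:** A convex body in $\mathbb R^{d+1}$ is $\epsilon$-approximated by $\mathcal O(\epsilon^{-d/2})$ points (Dudley, 1974; Bronshtein & Ivanov, 1975). Arya et al. (2018) compute approximate Minkowski sums at nearly this cost. Lemma 5.4 uses the same geometric idea. We prove it in a form whose errors accumulate additively over the horizon.

## 2. Problem Formulation

An instance has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, and transition kernels $\mathbb P_h$. It has deterministic rewards $r_h(s,a)\in[0,1]$ and utilities $g^i_h(s,a)\in[0,1]$ for $1\le i\le I$, where $I=p+q\ge1$. Let $R$ and $G_i$ be the episode totals. Policies may be randomized and history dependent. Put $V_r^\pi=\mathbb E_\pi R$ and
$$\rho_i^\pi=\frac1{\alpha_i}\log\mathbb E_\pi e^{\alpha_iG_i}\quad(i\le p),\qquad 
\rho_j^\pi=\max_\tau\Big\{\tau-\frac1{\kappa_j}\mathbb E_\pi(\tau-G_j)_+\Big\}\quad(j>p).$$
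The integers $p,q$ and the rationals $\alpha_i<0$ and $\kappa_j\in(0,1)$ are fixed constants. The maximum over $\tau$ is attained at a $\kappa_j$-quantile in the support of $G_j$.

Given thresholds $B_i\in[0,H]$, the problem is
$$\mathrm{OPT}=\max_\pi V_r^\pi\quad\text{subject to}\quad \rho_i^\pi\ge B_i\ \text{ for all } i,\tag{1}$$
which we assume is feasible.

An **$\epsilon$-solution** is a policy with $V_r^\pi\ge\mathrm{OPT}-\epsilon$ and $\rho^\pi_i\ge B_i-\epsilon$ for all $i$. An **$\epsilon$-schedule** is a finitely supported distribution over policies for which the averages of $V_r^\pi$ and $\rho_i^\pi$ satisfy these inequalities. A schedule need not yield a solution, because the CVaR of a mixture can be lower than the average CVaR.

A **controller** is a policy with a finite memory variable. Its action is drawn given the step, state and memory. Its next memory is drawn given these, the action and the next state. Planners output controllers. Our time lower bounds also allow any output that can be executed within the time bound.

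**Learning Metric**: The learner knows $K$ and the thresholds, and it sees payoffs and transitions only along its trajectories. If it plays $\pi^k$ in episode $k$, the **signed** metrics are
$$\mathrm{Regret}(K)=\sum_{k=1}^K(\mathrm{OPT}-V_r^{\pi^k}),\qquad \mathrm{Violation}_i(K)=\sum_{k=1}^K(B_i-\rho_i^{\pi^k}).$$
The **cancellation-free** metrics replace each summand by its positive part. A learner has **rate** $K^\sigma$ if all $I+1$ expectations are at most $\tilde{\mathcal O}(K^\sigma)$ on every feasible instance. Its running time includes the execution of its policies.

In planning, $\tilde{\mathcal O}$ hides a polynomial in $S,A,H$, the input bit length and $\log(1/\epsilon)$. In learning, it also hides a polynomial in $\log K$ and $\max_{i\le p}e^{|\alpha_i|B_i}$. We use the randomized form of SETH (Impagliazzo & Paturi, 2001): for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with running time $\mathcal O(2^{(1-\delta)n})$.

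## 3. Solution Methodology

**Entropic constraints:** An entropic constraint is linear in $\mathbb Ee^{\alpha G}$. Accumulated utility merely rescales its multiplier, so budget and multiplier form a single variable. The Lagrangian value is convex in this variable, and convexity lets $\epsilon^{-1/2}$ stored points replace a grid of size $\epsilon^{-1}$.

**CVaR constraints:** Here budget and multiplier are separate variables. For a fixed multiplier, one pass over $\epsilon^{-1}$ budgets handles every threshold $\tau$, which suffices for a schedule. A single policy must use a single $\tau$, and each $\tau$ has its own multiplier. Handling all multipliers together costs a further factor $\epsilon^{-1/2}$.

### 3.1. Linear Representation

Let $\epsilon_0=1/\lceil CH^2/\epsilon\rceil$ for a large constant $C$. Round the CVaR utilities down to multiples of $\epsilon_0$, giving $\hat g$ and totals $\hat G$. Let $\mathcal C=(\epsilon_0\mathbb Z\cap[0,H])^q$. For a policy $\pi$ and $\tau\in\mathcal C$, define a cost vector $\zeta(\pi,\tau)$ and a target $\zeta^*$ by
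$$\begin{aligned}
\zeta_0&=1+H-V_r^\pi, &\zeta_0^*&=1+H-\mathrm{OPT},\\
\zeta_i&=\mathbb E_\pi e^{\alpha_iG_i}, &\zeta_i^*&=e^{\alpha_iB_i} &&(i\le p),\\
\zeta_j&=1+H-\tau_j+\mathbb E_\pi(\tau_j-\hat G_j)_+/\kappa_j,\quad &\zeta_j^*&=1+H-B_j+H\epsilon_0&&(j>p).
\end{aligned}$$
Rounding lowers each total by at most $H\epsilon_0$. Hence an optimal policy $\pi^*$ satisfies $\zeta(\pi^*,\tau^*)\le\zeta^*$ for some $\tau^*\in\mathcal C$. Conversely, using $\log x\le x-1$, every pair $(\pi,\tau)$ satisfies
$$\mathrm{OPT}-V_r^\pi=\zeta_0-\zeta_0^*,\qquad B_i-\rho_i^\pi\le\frac{\zeta_i/\zeta_i^*-1}{|\alpha_i|},\qquad B_j-\rho_j^\pi\le\zeta_j-\zeta_j^*+H\epsilon_0.\tag{2}$$

The right sides are affine in $\zeta$. So a distribution over pairs with average cost at most $(1+\mathcal O(H\epsilon_0))\zeta^*$ is an $\epsilon$-schedule. If all pairs share one $\tau$, drawing a policy at the start of the episode gives an $\epsilon$-solution, since $\zeta(\cdot,\tau)$ is affine in the trajectory law.

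### 3.2. Augmented CMDP

We augment the state with the remaining CVaR budgets $c\in\mathcal C$ only. The cost-to-go vectors of deterministic policies form finite sets $\mathcal Z_h(s,c)$. The set $\mathcal Z_{H+1}(s,c)$ contains one vector, with coordinates $1$ for $i\le p$ and $1+c_j/\kappa_j$ for $j>p$. For $h\le H$,
$$\mathcal Z_h(s,c)=\Big\{(1-r_h(s,a))\,\mathbf e_0+D_a\sum_{s'}\mathbb P_h(s'|s,a)\,\zeta^{s'}\ :\ a,\ \ \zeta^{s'}\in\mathcal Z_{h+1}\big(s',(c-\hat g_h(s,a))_+\big)\Big\}.\tag{3}$$
Here $\mathbf e_0$ is the unit vector of coordinate $0$. The diagonal matrix $D_a$ has entries $e^{\alpha_ig_h^i(s,a)}$ in the entropic coordinates and $1$ elsewhere.

Let $\mathcal Z(\tau)$ be $\mathcal Z_1(s_1,\tau)$ with $H-\tau_j$ added to each coordinate $j>p$. Randomized policies are mixtures of deterministic ones, so $\operatorname{conv}\mathcal Z(\tau)$ is the set of all $\zeta(\pi,\tau)$. All these sets lie in $[1/\Gamma,\Gamma]^{I+1}$ with $\log\Gamma=\mathcal O(H)$.

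A **$\gamma$-oracle** for a set $\mathcal Z$ takes weights $\lambda\ge0$ and returns $\zeta\in\mathcal Z$ with $\langle\lambda,\zeta\rangle\le\gamma\min_{\zeta'\in\mathcal Z}\langle\lambda,\zeta'\rangle$. By (3), $\gamma$-oracles at step $h+1$ give one at step $h$ using $SA$ calls: query every successor at $D_a\lambda$ and take the best action.

## 4. Algorithm

The planner uses two subroutines. COMPRESS (Lemma 5.4) replaces an oracle by a small table. MIX (Lemma 5.5) finds a mixture of oracle answers that nearly meets a target.

**Algorithm 1** Compressed Value Iteration

1. For $h=H,\dots,1$ and every $(s,c)$, form the oracle given by (3) and COMPRESS it with accuracy $\epsilon_0$. With each stored vector, keep its action and pointers to its successor entries.
2. For every $\tau\in\mathcal C$, run MIX on $\mathcal Z(\tau)$ with target $(\omega,\zeta_1^*,\dots,\zeta_I^*)$. Bisect over $\omega\in[1,1+H]$ to precision $\epsilon_0$.
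3. Return the successful mixture with the smallest $\omega$.

The pointers make each stored vector a controller whose memory is the current table entry. A faster variant that returns a schedule is given in Section 5.2.

**Algorithm 2** Optimistic Learning with Rare Replanning

1. Let $L=\log(2S^2AHK^2)$. Add an absorbing state $\top$ at which the reward and all utilities equal $1$.
2. For a triple $(h,s,a)$ visited $n\ge1$ times, use its observed payoffs and set $\tilde{\mathbb P}_h(s'|s,a)=(\hat{\mathbb P}_h(s'|s,a)-\sqrt{L/n})_+$, where $\hat{\mathbb P}$ is the empirical kernel. Send the remaining mass to $\top$. An unvisited triple pays $1$ in every coordinate and leads to $\top$.
3. In this model, compute an $\epsilon$-solution for the cancellation-free metrics, or an $\epsilon$-schedule for the signed metrics. If the planner fails, use any policy.
4. In each episode, play the solution or a fresh draw from the schedule. When some count reaches a new power of two, return to step 2.

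The optimistic absorbing state follows Brafman & Tennenholtz (2002).

## 5. Analysis

### 5.1. Main Results

**Theorem 5.1 (Learning).** *Fix $\beta\ge1$. Let $\theta=\theta_0$ for the signed metrics and $\theta=\theta_+$ for the cancellation-free metrics. With $\epsilon=K^{-\min\{1/2,\beta/\theta\}}$, Algorithm 2 runs in total time $\tilde{\mathcal O}(K^\beta)$ and has rate*
$$K^{\max\{1/2,\ 1-\beta/\theta\}}.$$
*Under SETH, no learner with total time $\tilde{\mathcal O}(K^\beta)$ has a rate with a smaller exponent.*

**Theorem 5.2 (Planning).** *An $\epsilon$-solution can be computed in time $\tilde{\mathcal O}(\epsilon^{-\theta_+})$, and an $\epsilon$-schedule in time $\tilde{\mathcal O}(\epsilon^{-\theta_0})$. Under SETH, neither exponent can be reduced.*

**Theorem 5.3 (Memory).** *Every feasible instance has an $\epsilon$-solution that is a controller with $\tilde{\mathcal O}(\epsilon^{-\theta_0})$ memory states. For every small $\epsilon$, some instance with $S=\mathcal O(1)$, $A=2$ and $H=\mathcal O(\log(1/\epsilon))$ requires $\epsilon^{-\theta_0}/\operatorname{polylog}(1/\epsilon)$ memory states.*

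### 5.2. Proof Outline

**Step 1**: We compress and mix oracles. In the next two lemmas, $d$ is a constant, $\mathcal Z\subset[1/\Gamma,\Gamma]^{d+1}$ is finite, $1\le\gamma\le2$, and $\operatorname{polylog}$ means a polynomial in $\log(\Gamma/\epsilon)$.

**Lemma 5.4 (COMPRESS).** *With $\epsilon^{-d/2}\operatorname{polylog}$ time and calls to a $\gamma$-oracle, one can build a table of its answers that supports a $\gamma(1+\epsilon)$-oracle with $\operatorname{polylog}$ query time.*

**Lemma 5.5 (MIX).** *Given a target $z\in[1/\Gamma,\Gamma]^{d+1}$, an algorithm using $\operatorname{polylog}$ time and calls to a $\gamma$-oracle either fails or returns a convex combination of answers that is at most $(\gamma+\epsilon)z$. It succeeds whenever $\operatorname{conv}\mathcal Z$ contains a point that is at most $z$.*

**Step 2**: We obtain solutions. The backward pass of Algorithm 1 gives oracles with $\gamma=(1+\epsilon_0)^H$. At $\tau^*$, MIX succeeds for every $\omega\ge\zeta_0^*$. Bisection therefore finds a successful $\omega\le\zeta_0^*+\epsilon_0$, and by (2) the output is an $\epsilon$-solution. The time is
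$$\tilde{\mathcal O}\big(|\mathcal C|\,\epsilon^{-I/2}\big)=\tilde{\mathcal O}\big(\epsilon^{-q-(p+q)/2}\big)=\tilde{\mathcal O}(\epsilon^{-\theta_+}).$$

**Step 3**: We obtain schedules and small controllers from an oracle for $\bigcup_\tau\mathcal Z(\tau)$. Given $\lambda$, replace coordinate $0$ and the CVaR coordinates by their $\lambda$-weighted average, using any average if these weights all vanish. Since $D_a$ is the identity on those coordinates, recursion (3) keeps its form, now with $d=p$.

Run the backward pass, query every $\tau$, and take the best answer. Then evaluate that controller by backward induction to recover its full cost vector. This takes time $\tilde{\mathcal O}(\epsilon^{-q-p/2})=\tilde{\mathcal O}(\epsilon^{-\theta_0})$, which also bounds the controller's memory.

MIX and bisection make $\tilde{\mathcal O}(1)$ such calls and return an $\epsilon$-schedule. With $\tau$ fixed at $\tau^*$, the same procedure returns an $\epsilon$-solution with $\tilde{\mathcal O}(\epsilon^{-\theta_0})$ memory states. This proves the upper bounds in Theorems 5.2 and 5.3.

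**Step 4**: We pass from planning to learning.

**Lemma 5.6.** *Algorithm 2 calls the planner $\mathcal O(SAH\log(2K))$ times. Its expected regret and violations, in the corresponding metrics, are at most $K\epsilon+\tilde{\mathcal O}(\sqrt K)$.*

The total time is $\tilde{\mathcal O}(K+\epsilon^{-\theta})$, which proves the upper bound in Theorem 5.1.

**Step 5**: We encode satisfiability.

**Lemma 5.7.** *Let $\theta\in\{\theta_0,\theta_+\}$, and let $\Phi$ be a CNF formula with $2\theta n$ variables and $m$ clauses. In polynomial time one can construct an instance with all $B_i\le1$ and a number $\Delta=4^{-n}/\operatorname{poly}(n,m)$ with the following properties. Each episode is a "test" with a constant probability $\eta>0$, and each test trajectory can be efficiently decoded into an assignment. Moreover:*

*(a) If $\Phi$ is satisfiable, the instance is feasible and $\mathrm{OPT}\ge1/2$.*

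*(b) For every policy $\pi$ there are $\mu_i\in(0,18]$ such that*
$$\tfrac12-V_r^\pi+\sum_i\mu_i(B_i-\rho_i^\pi)\ \ge\ \Delta\cdot\mathbb P_\pi(\text{the decoded assignment violates }\Phi\mid\text{test}).$$
*If $\theta=\theta_0$, every $\mu_i$ equals $1$.*

When $\theta=\theta_+$, the multipliers depend on the policy. This is why that construction applies only to the cancellation-free metrics.

**Planning Lower Bound**: Let $\Phi$ be a satisfiable $k$-CNF, padded to $2\theta n$ variables, and take $\epsilon=\Delta/(2+36I)$. Consider an $\epsilon$-solution if $\theta=\theta_+$, or a draw from an $\epsilon$-schedule if $\theta=\theta_0$. By (a) and (b), one episode produces a satisfying assignment with probability at least $\eta/2$.

A planner with exponent $\theta-\delta$ would thus find one in time $2^{2\theta n(1-\delta/\theta)}\operatorname{poly}(n)$. We stop the planner at its time bound and verify its assignment, so unsatisfiable formulas are never accepted. The saving does not depend on $k$, which contradicts SETH.

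**Regret and Violation Lower Bound**: With all $B_i=0$, the model contains two-armed bandits, so the exponent is at least $1/2$ (Auer et al., 2002).

Suppose a learner has time $\tilde{\mathcal O}(K^\beta)$ and rate $K^{1-\beta/\theta-\delta}$. Run it on the instance of Lemma 5.7 for a satisfiable $\Phi$. All hidden factors are polynomial in $n$, because $B_i\le1$. Hence for some
$$K=4^{n\theta/(\beta+\delta\theta)}\operatorname{poly}(n),$$
each expected metric is at most $K\Delta/(2+36I)$.

Sum (b) over the episodes. In the signed case use $\mu_i=1$, and otherwise use $\mu_ix\le18x_+$. The average conditional probability of a failed test is then at most $1/2$. Checking every decoded assignment finds a satisfying one with probability at least $\eta/2$, in time $2^{2\theta n\,\beta/(\beta+\delta\theta)}\operatorname{poly}(n)$. This contradicts SETH.

The memory lower bound is proved in Appendix E.

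## 6. Extension

**Extension to high precision**: The same construction gives the complexity of solving (1) to exponentially small error.

**Theorem 6.1.** *Given an instance and rationals $v$ and $\epsilon>0$ in binary, it is PSPACE-complete to distinguish between the following cases: (i) some feasible policy has $V_r^\pi\ge v$; (ii) every policy misses $v$ or some $B_i$ by more than $\epsilon$. This holds for all fixed $p,q$ with $p+q\ge1$.*

In contrast, expected reward alone and entropic risk alone can each be optimized to this precision in polynomial time by backward induction.

## 7. Conclusion and Future Work

Each entropic constraint adds $1/2$ to the exponent of planning time. Each CVaR constraint adds $1$ if it must hold on average over episodes, and $3/2$ if a single policy must satisfy it. These exponents determine the best learning rate at every polynomial time budget.

The bounds are tight in the exponents of $K$ and $\epsilon$ only. We have not optimized the polynomial factors, whose degree grows with $I$. The exponents for other optimized certainty equivalents, including mean-variance, remain open. We suspect that among nonlinear ones, entropic risk is the only one for which solutions are as cheap as schedules.

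## A. Proof of Lemma 5.4

We use the standard cutting-plane guarantee.

**Lemma A.1.** *Let $X$ be a fixed cube or simplex. An algorithm can adaptively query $\mathcal O(\log(W/\epsilon))$ points $x_t\in X$, receiving arbitrary vectors $v_t$ with $|v_t|\le W$, so that every $x\in X$ satisfies $\langle v_t,x-x_t\rangle\le\epsilon$ for some $t$.*

*Proof.* Run the central-cut ellipsoid method (Grötschel et al., 1988, Chapter 3). At a center outside $X$, cut with a facet of $X$. At a center $x_t\in X$, keep the half-space $\langle v_t,\cdot-x_t\rangle\ge0$, and stop if $v_t=0$.

Continue until the ellipsoid has smaller volume than $x+\vartheta(X-x)$, where $\vartheta=\epsilon/(W\operatorname{diam}X)$. This volume does not depend on $x$. Some point $x'$ of that set has then been removed, so $\langle v_t,x'-x_t\rangle\le0$ for some $t$. Finally, $|x-x'|\le\epsilon/W$. $\square$

The case $d=0$ of Lemma 5.4 needs only one call, so assume $d\ge1$.

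**Reduction to a cube.** Scale $\lambda$ so that its largest coordinate is $1$. We build a table for each choice of that coordinate, so suppose it is $\lambda_0$. Raising the other coordinates to at least $\epsilon/\Gamma^2$ changes every $\langle\lambda,\zeta\rangle$ by a factor of at most $1+d\epsilon$.

Cover $[\epsilon/\Gamma^2,1]^d$ by $\operatorname{polylog}$ boxes $\prod_i[w_i,2w_i]$. In one box, write $\lambda(x)=(1,w_1x_1,\dots,w_dx_d)$ with $x\in X=[1,2]^d$. Identify each $\zeta$ with the affine function $\langle\lambda(x),\zeta\rangle/F$, where $F$ is the value of the oracle's answer at $x=\mathbf 1$.

The minimum $f$ of these functions lies in $[1/2,2]$ on $X$. An affine function with nonnegative coefficients that is at most $4$ somewhere on $X$ has its gradient in $[0,4]^d$. This applies to every oracle answer.

**The table.** Place a grid of mesh $\sqrt\epsilon$ on $Y=[-3,2]^d$. For each grid point $y$, run Lemma A.1 on $X$ with
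$$v_t=\nabla\varphi_t+y-x_t,$$
where $\varphi_t$ is the oracle's answer at $x_t$. Store all pairs $(x_t,\varphi_t)$ under $y$. This has the stated cost.

**A query.** Given $x\in X$, let $\varphi^*$ be $\gamma$ times a function attaining $f(x)$. Put $y^*=x-\nabla\varphi^*\in Y$. The algorithm knows neither of these. Every stored pair satisfies $\varphi_t(x_t)\le\gamma f(x_t)\le\varphi^*(x_t)$.

Under any grid point $y$, we can find a stored pair with $\langle\nabla\varphi_t+y-x_t,u\rangle\le\epsilon$, where $u=x-x_t$. For that pair,
$$\begin{aligned}\varphi_t(x)=\varphi_t(x_t)+\langle\nabla\varphi_t,u\rangle&\le\varphi^*(x_t)+\langle x_t-y,u\rangle+\epsilon\\&=\varphi^*(x)+\langle y^*-y,u\rangle-|u|^2+\epsilon.\end{aligned}\tag{4}$$

Now run Lemma A.1 on $Y$. When it queries $y'$, round $y'$ to a grid point $y$ and reply with the corresponding $u$. At some query, $\langle u,y^*-y'\rangle\le\epsilon$, and then
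$$\langle y^*-y,u\rangle-|u|^2\le\epsilon+|y'-y|\,|u|-|u|^2\le\epsilon+d\epsilon/4.$$
Return the encountered function with the least value at $x$. By (4), this value is at most $\gamma f(x)+\mathcal O(\epsilon)$. Since $f\ge1/2$, rescaling $\epsilon$ by a constant completes the proof. $\square$

**Precision.** The ellipsoid method runs in finite precision. In Algorithm 1, we round $D_a$ and the stored vectors upward with relative error $\epsilon_0$. The stored vectors remain upper bounds on their controllers' costs, and each layer loses a further factor $1+\mathcal O(\epsilon_0)$. So all numbers have $\tilde{\mathcal O}(1)$ bits.

## B. Proof of Lemma 5.5

Rescale the coordinates so that $z=\mathbf 1$. Run Lemma A.1 on the simplex of weights, replying to $\lambda_t$ with the oracle's answer $\zeta^t$. Then solve a linear program for a mixture of the $\zeta^t$ with all coordinates at most $\gamma+\epsilon$, and fail if there is none.

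Suppose $\operatorname{conv}\mathcal Z$ contains a point that is at most $\mathbf 1$. Then $\langle\lambda_t,\zeta^t\rangle\le\gamma$ for every $t$. So every $\lambda$ in the simplex has $\langle\lambda,\zeta^t\rangle\le\gamma+\epsilon$ for some $t$. By the minimax theorem, the linear program is feasible. $\square$

## C. Proof of Lemma 5.6

Each count reaches at most $1+\log_2K$ powers of two, which bounds the number of planner calls.

By Hoeffding's inequality and a union bound, with probability at least $1-1/K$ every empirical transition probability is within $\sqrt{L/n}$ of the truth at every count $n$. The complement contributes at most $H$ to each expectation. On the good event, $\tilde{\mathbb P}\le\mathbb P$ on the original states, and a triple leads to $\top$ with probability at most $2S\sqrt{L/(n\vee1)}$.

For any policy, couple the two models so that they agree until a jump to $\top$. The optimistic totals dominate the true totals, and they are equal if there is no jump. By monotonicity of the risk measures, the optimistic problem is feasible and has value at least $\mathrm{OPT}$.

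Let $u_k$ be the jump probability under $\pi^k$. Each true cost coordinate, evaluated with unrounded utilities, exceeds the optimistic one by at most $\mathcal O(H)u_k$. By (2), the shortfalls in episode $k$ are at most $\epsilon+\tilde{\mathcal O}(u_k)$. For a solution this holds for the policy itself, and so also for the positive parts. For a schedule it holds on average over the draw.

The count used by the planner is at least half the current count. Summing over visits and applying Cauchy–Schwarz gives
$$\mathbb E\sum_k u_k\mathbb 1\{\text{good}\}\le\mathbb E\sum_{k,h}2S\sqrt{\frac{L}{n_h^k(s_h^k,a_h^k)\vee1}}=\mathcal O\big(SH\sqrt{SAKL}\big).\qquad\square$$

## D. Proof of Lemma 5.7

Assume $n\ge2$, and put $N=2^n$ and $M=N^2$. Assign $n$ variables to each entropic signal. Assign $2n$ variables to each CVaR signal if $\theta=\theta_0$, and $3n$ if $\theta=\theta_+$. The total is $2\theta n$.

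### D.1. Common structure

We first use signed payoffs of magnitude at most $W=\mathcal O(M)$. The agent or nature chooses integers bit by bit. A payoff that is affine in the integer is paid bit by bit, and the state can remember any specified bit. Paths are padded to a common length $H=\mathcal O(n)$.

At the end, we normalize each payoff $x$ to $(x+W)/(2WH)$. A total $T$ then becomes $1/2+\sigma T\in[0,1]$, where $\sigma=1/(2WH)$. Thresholds are transformed in the same way.

Fix a rational $\eta\in(0,1/2]$ with $\eta\le\min\{\kappa_j,1-\kappa_j\}$ for all $j>p$. Nature first chooses a mode: *test* with probability $\eta$, *calibration* with probability $\eta/2$, and *idle* otherwise. A test has three stages.

1. The agent writes a number into each utility signal.
2. Nature draws a uniform clause, and the agent names one of its literals. This literal is the *claim*, and the state remembers it.
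3. Each signal runs its check in turn.

The claim is vacuously true for any group of variables that it does not mention. The reward is a sum $\sum_iR_i$ with one part per signal.

For each policy and signal, we will define a *committed string* that is determined before the clause is drawn, and a string decoded from the trajectory. Let $\mathcal E_i$ be the event that the claim is false for the committed string or that the two strings differ. We prove two properties.

- **Completeness.** For any string, there is a way to play signal $i$ such that $\mathbb ER_i=0$ and $\rho_i\ge B_i$, provided all claims are true for that string.
- **Soundness.** After normalization, every policy satisfies
$$-\sigma\mathbb ER_i+\mu_i(B_i-\rho_i)\ge\frac{c}{MH^2}\,\mathbb P(\mathcal E_i\mid\text{test})\tag{5}$$
for a constant $c>0$ and some $\mu_i$ as in the lemma.

Completeness gives (a), by playing a satisfying assignment and always naming a true literal. For (b), if the committed assignment violates $\Phi$, the claim is false with probability at least $1/m$. So a test fails with probability at most $(m+1)\sum_i\mathbb P(\mathcal E_i\mid\text{test})$. Summing (5) gives (b).

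### D.2. The plain gadget

This gadget is used for entropic signals, and for CVaR signals when $\theta=\theta_0$. Let the unit be $w=N$ for an entropic signal and $w=1$ for a CVaR signal.

In stage 1, the agent chooses an integer $y$ with the assigned number of bits and receives utility $wy$. In the check, it chooses any $y'$ for which the claim is true and receives utility $-wy'$. The other modes pay nothing. We set $R_i=-G_i$ and use threshold $0$. Both the committed and the decoded string are $y$.

Playing $y'=y$ gives completeness.

For soundness, take $\mu_i=1$. The left side of (5) is then $\mathbb EX-\rho_i(X)$, where $X\in[0,1]$ is the normalized total. We claim
$$\mathbb EX-\rho_i(X)\ge c\min_\tau\mathbb E|X-\tau|^k,\tag{6}$$
with $k=2$ for entropic risk and $k=1$ for CVaR.

For entropic risk, apply $e^{\alpha x}\ge1+\alpha x+\frac12\alpha^2e^{-|\alpha|}x^2$ at $x=X-\mathbb EX$, then take expectations and logarithms. For CVaR, use the identity
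$$X-\big[\tau-(\tau-X)_+/\kappa\big]=(X-\tau)_++(1/\kappa-1)(\tau-X)_+.$$

Now $X=1/2$ with probability at least $1/2$, while $|X-1/2|\ge\sigma w$ on $\mathcal E_i$. Any $\tau$ is at distance at least $\sigma w/2$ from $X$ on one of these two events. So the minimum in (6) is at least
$$\tfrac\eta2\,\mathbb P(\mathcal E_i\mid\text{test})\,(\sigma w/2)^k.$$
This gives (5) in both cases.

### D.3. The multiplier gadget

This gadget is used for CVaR signals when $\theta=\theta_+$. We drop the signal index and work before normalization. The string is a pair $(x,z)$ with $0\le x<N$ and $0\le z<M$. The remaining budget will store $z$, and the multiplier will store $x$.

**Construction.** To *buy* an integer $t$ means to receive utility $t$ and reward $-12t$. Write $\|t\|=\operatorname{dist}(t,2M\mathbb Z)\in[0,M]$.

Given the claim, define $F:[0,M]\to[0,M]$ on each cell $[Nx',N(x'+1)]$ as follows. If the claim is true for the value $x'$ of the first part of the string, $F$ is the identity on the cell. Otherwise,
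$$F(Nx'+v)=Nx'+\begin{cases}2v,&0\le v\le N/4,\\ N/2,&N/4\le v\le3N/4,\\ 2v-N,&3N/4\le v\le N.\end{cases}$$
The function $F$ is nondecreasing and $2$-Lipschitz. It fixes the cell endpoints, and $F(u)-u$ sums to zero over the integers of each cell.

In idle mode, the utility is $\pm8M$ and the reward is $0$. The value $-8M$ has unconditional probability $\kappa-\eta$. The threshold is $B=-8M(\kappa-\eta)/\kappa$.

In stage 1 of a test, the agent buys some $y\in[-M,M)$. After the claim, a fair coin selects branch Z or branch X. Calibration mode is branch C. Each branch thus has probability $\eta/2$.

- **Branch C.** Nature draws $J$ uniformly from $\{0,\dots,N-1\}$ and forces the purchase of $NJ$. The agent buys $t\in[-M,M)$. It earns an extra reward $t_+-\frac18$ if $J\ge1$, and $t/2-\frac18$ if $J=0$.
- **Branch Z.** The agent buys $t\in[0,M)$. It earns an extra reward $-1$ if the claim is false for the value $t\bmod M$ of the second part of the string.
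- **Branch X.** Nature forces the purchase of a uniform $U\in\{0,\dots,2M-1\}$. The agent buys $t\in[-3M,M]$ and may choose to *gamble*. A gamble earns an extra reward $36M-F(\|t\|)$, after which the utility drops by $4M$ with probability $1/2$.

These rules need only $\mathcal O(1)$ states per claim and step. In branch C, the agent gives the sign of $t$ first. In branch X, it first says whether it gambles, and then presents $t=2Mk\pm(Nx'+v)$ with $k\in\{-1,0\}$. It gives $k$, the sign, the bits of $x'$, the quarter of $[0,N]$ containing $v$, and the offset within that quarter. Each payoff is affine in the part being read.

**The Lagrangian.** Let $\mathbb E_b$ denote expectation conditional on branch $b\in\{\mathrm C,\mathrm Z,\mathrm X\}$. Always $|G|\le8M$. For $|\tau|\le8M$, the choice of $B$ gives
$$\kappa\Big(\tau-\frac{\mathbb E(\tau-G)_+}{\kappa}-B\Big)=\frac\eta2\Big(2\tau-\sum_b\mathbb E_b(\tau-G)_+\Big).\tag{7}$$
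For an integer $\tau$, let $x(\tau)$ be $\lfloor\tau/N\rfloor$ clamped to $[0,N-1]$, and put
$$\ell=N\big(x(\tau)+\tfrac12\big),\qquad\mu=18-\frac{\ell}{2M},\qquad \mathcal L=2\mu\tau+\sum_b\mathbb E_b\big[R-\mu(\tau-G)_+\big].$$

Fix a policy, and let $\tau$ be an integer attaining its CVaR. By (7),
$$\mathbb ER+\mu\kappa(\rho-B)=\tfrac\eta2\,\mathcal L.\tag{8}$$
The committed string is $\big(x(\tau),\,(\tau-y)\bmod M\big)$. It is determined before the clause is drawn, because $\tau$ depends only on the policy.

Let $G^\circ$ be the total amount bought, including forced purchases. The decoded string is given by the same formula with $G^\circ$ in place of $\tau$. Let $t^*$ be the final purchase that would make $G^\circ=\tau$, whether or not it is allowed. Then $G^\circ-\tau=t-t^*$, and the two strings agree when $t=t^*$.

**The best final purchase is $t^*$.** Note that $\mu\in[17.5,18]$. Without a gamble,
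$$-12G^\circ-\mu(\tau-G^\circ)_+\le-12\tau-3|t-t^*|.$$
With a gamble, the expected shortfall is at least $\frac12(t^*-t)_++\frac12(4M+t^*-t)$. Since $12-\mu/2\ge3$ and $\mu-12\ge3$, the same bound then holds with an additional term $-2M\mu=\ell-36M$. Adding the gamble's reward leaves a net gain of $\ell-F(\|t\|)$.

Therefore, conditional on everything except the final coin, $R-\mu(\tau-G)_+$ has expectation at most
$$-12\tau+f(t)-3|t-t^*|.$$
Here $f$ is the extra reward in branches C and Z, and $f(t)=(\ell-F(\|t\|))_+$ in branch X. In each branch, the formula for $f$ defines a $2$-Lipschitz function on all of $\mathbb Z$. So the expectation is at most
$$-12\tau+f(t^*)-\mathbb 1\{t\ne t^*\}.\tag{9}$$

**The three branches.** In branch C, $t^*=\tau-NJ$, so
$$\mathbb E_{\mathrm C}f(t^*)=\frac{\tau}{2N}-\frac18+\frac1N\sum_{j=1}^{x(\tau)}(\tau-Nj)=\frac{\ell\tau}{M}-\frac{\ell^2}{2M}.\tag{10}$$

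In branch Z, $t^*=\tau-y$. So $f(t^*)=-1$ exactly when the claim is false for the committed $z$, and $f(t^*)=0$ otherwise.

In branch X, condition on $y$ and the claim. Then $t^*=\tau-y-U$ is uniform modulo $2M$. Hence $\|t^*\|$ takes each of the values $1,\dots,M-1$ with probability $1/M$, and each of $0,M$ with probability $1/(2M)$. If $F$ were the identity, the mean of $f(t^*)$ would be $\ell^2/(2M)$. The modified cells have the following effects.

- A cell above $x(\tau)$ has no effect, because $F\ge\ell$ there.
- A cell below $x(\tau)$ has no effect, because $F\le\ell$ there and $F(u)-u$ sums to zero.
- The cell $x(\tau)$ removes a tent of height $N/4$. Its values sum to $(N/4)^2=M/16$.

Consequently,
$$\mathbb E_{\mathrm X}f(t^*)=\frac{\ell^2}{2M}-\frac1{16}\,\mathbb P(\text{the claim is false for }x(\tau)\mid\text{test}).\tag{11}$$

**Soundness.** We have $2\mu\tau-36\tau=-\ell\tau/M$. When (9) is summed over the three branches, this term and the main terms of (10) and (11) cancel exactly. What remains gives
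$$\mathcal L\le-\tfrac1{16}\,\mathbb P(\mathcal E\mid\text{test}).$$
CVaR commutes with the normalization, so (8) yields (5) with $\mu_i=\mu\kappa\le18$.

**Completeness.** Given $(x,z)$, take $\tau=\ell=N(x+\frac12)$. Write $y=\tau-z$ and always buy $t=t^*$. All these purchases lie in the allowed ranges. Gamble when $\|t\|<\ell$, and with probability $1/2$ when $\|t\|=\ell$.

A gamble occurs in branch X with probability $\ell/M$. Thus $\sum_b\mathbb E_b(\tau-G)_+=2M\cdot\ell/M=2\tau$, and (7) gives $\rho\ge B$.

True claims leave cell $x$ unmodified, so $\ell-F(\|t\|)$ has the sign of $\ell-\|t\|$. Hence (9) holds with equality, and (10) and (11) give $\mathcal L=0$ for this $\tau$. The terms of $\mathcal L$ containing $\mu$ cancel, because the shortfalls sum to $2\tau$. Therefore $\mathbb ER=0$. $\square$

## E. Proofs of the Memory Lower Bound and Theorem 6.1

**Memory lower bound.** Use the plain gadget for every signal, with no formula or claim. Let nature write the $b=2\theta_0n$ bits of $y$ uniformly at random. Test paths then pass through a single state before the agent chooses $y'$. This instance has $\mathcal O(1)$ states, two actions and $H=\mathcal O(n)$. Copying $y$ is feasible and earns $1/2$.

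The argument of Section D.2 applies to the event $y'\ne y$. For some $\epsilon_n=4^{-n}/\operatorname{poly}(n)$, it shows that every $\epsilon_n$-solution has $\mathbb P(y'=y\mid\text{test})\ge1/2$.

Suppose a controller has $Q$ memory states. Given its memory $\xi$ at the single state, $y'$ is independent of $y$. So
$$\mathbb P(y'=y\mid\text{test})=2^{-b}\sum_{y,\xi}\mathbb P(\xi\mid y)\,\mathbb P(y'=y\mid\xi)\le Q\,2^{-b}.$$
Hence $Q\ge4^{\theta_0n}/2$. Take the largest $n$ with $\epsilon_n\ge\epsilon$. $\square$

**Proof of Theorem 6.1.** For hardness, take a quantified CNF formula padded to $b=2\theta_0n$ variables, and use the construction for $\theta_0$. Write the bits in quantifier order, with nature choosing the universal bits uniformly.

If the formula is true, a winning strategy is feasible and earns $1/2$. If it is false, nature follows a falsifying strategy with probability at least $2^{-b}$ against any policy. The proof of Lemma 5.7(b) is unchanged, so case (ii) holds with $v=1/2$ and $\epsilon=2^{-b}\Delta/(2+2I)$.

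For membership, we may assume $v\in[0,H]$. Define $\zeta^*$ with $v$ in place of $\mathrm{OPT}$, and consider
$$\min_{\tau\in\mathcal C}\ \max_{\lambda\ge0,\ \sum_i\lambda_i=1}\ \min_{\zeta\in\mathcal Z(\tau)}\ \sum_i\lambda_i\zeta_i/\zeta_i^*.$$
This quantity is at most $1$ in case (i). By (2) and the minimax theorem, it exceeds $1+H\epsilon_0$ in case (ii). It suffices to enumerate $\tau$ and a grid of weights $\lambda$, each with polynomially many bits. Depth-first evaluation of (3) computes the inner minimum to the required precision in polynomial space. $\square$
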